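\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Rates of convergence for histogram trend filtering\\ by random knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Hellinger rates that Padilla and Scott stated for the variational form of histogram trend filtering. The remainder in Taylor's formula is an expectation over a random knot. This lets us replace a log-density by a piecewise polynomial at a cost in log-likelihood that is quadratic in the approximation error, and one union bound finishes the proof. No chaining or empirical-process theorem is used. The original theorem is false as printed, in two respects, and we give counterexamples to both. We prove the corrected theorem, with a faster rate in Part B and with Part A for exactly those exponents for which it is true. We also give short proofs of the two results on the discrete estimator.
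\end{abstract}

\section{Introduction}

\subsection{Nonparametric density estimation}

Let $y_1,\dots,y_n$ be independent draws from a density $f_0$ on $(0,1)$. One way to estimate $f_0$ while adapting to its local smoothness is to maximize the log-likelihood
\[
\ell(f)=\sum_{j=1}^n\log f(y_j)
\]
under a bound on a derivative of $\log f$. The main theorem of \citet[Theorem 4]{ps} gives rates of convergence, with exponential tails, for such estimators computed from raw or binned data. Its proof combines entropy bounds for Sobolev balls with the likelihood-ratio inequalities of \citet{ws}, which rest on chaining.

The purpose of this paper is to do without those tools. The argument has three steps.
\begin{enumerate}
\item Replace $\log f$ by a piecewise polynomial within $O(\eta)$ of it, losing only $n\eta^2$ in log-likelihood.
\item Round that piecewise polynomial to a member of a finite set.
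\item Apply Markov's inequality to each member of the set.
\end{enumerate}
The complete proof is Appendix \ref{app:main}.

The theorem cannot be proved verbatim, because it needs two corrections. First, for the binned estimator, the density that approximates $f_0$ must belong to the sieve over which that estimator is computed. Second, the rate $(\log n)^qn^{-\alpha/2}$ in Part A requires $\alpha\le(2k+2)/(2k+3)$, where $k+1$ is the order of the constrained derivative. Section \ref{sec:examples} shows that neither correction can be omitted. The rest of the theorem is proved at its stated strength or better.

\subsection{Histogram trend filtering}

Divide the support into $D_n$ bins $I_j$ of common length $\delta_n$, with midpoints $\xi_j$ and counts $x_j$. Fix an integer $k\ge0$ and let $\Delta=\Delta^{(k+1)}$ be the matrix of differences of order $k+1$. Histogram trend filtering treats the counts as Poisson variables with log-means $\theta_j$ and solves
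\begin{equation}\label{eq:htf}
\underset{\theta\in\mathbb R^{D_n}}{\text{minimize}}\quad \sum_{j=1}^{D_n}\{e^{\theta_j}-x_j\theta_j\}+\tau\|\Delta\theta\|_p^p,\qquad p\in\{1,2\}.
\end{equation}
The variational estimators of Section \ref{sec:var} are its continuous counterparts. We write
\[
m=k+1,\qquad \beta=\frac{m}{2m+1},\qquad d^2(f,g)=\int\bigl(\sqrt f-\sqrt g\bigr)^2 .
\]
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{Connections with previous work}

The rate $n^{-\beta}$ is not new. \citet{bs} obtained it for log-splines. \citet{bassett} proved the minimax rate for total variation penalized likelihood when $k=0$. For general $k$, \citet[Theorem 4.1]{hou} give the corresponding Kullback--Leibler rate in probability over a fixed variation ball, and \citet{ki} treat a one-sided constraint with $k=1$. The usual route to such rates is an entropy bound followed by chaining. Our route loses a logarithmic factor, which the theorem of Padilla and Scott has room to absorb.

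The closest work in method is that of \citet{bhll} on $\ell_1$-penalized log-density estimation; see also \citet{cb}. They pass from a continuum of log-densities to a countable set by drawing a random log-density with the right mean, so that only the normalizing constant contributes to the error. That idea is theirs, and it is the basis of Lemma \ref{lem:knot}. The sampling goes back to Maurey \citep{pisier}, and its stratified form to \citet{makovoz}. Our contribution is to apply it to the Taylor remainder, with one knot in each cell of a partition adapted to the function, as in \citet{birman}. The error is then uniformly small for every outcome of the sampling, which yields the exponent $\beta$ directly.

The union bound through the Hellinger affinity is the argument of \citet{bc}, and we handle the approximating density as \citet{ws} do. For Theorem \ref{thm:kl} we keep the decomposition used by Padilla and Scott \citep[see also][]{wang} and shorten the probability estimates.

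\section{Main results}

\subsection{Variational formulation and rates of convergence}\label{sec:var}

We use the sieves of Padilla and Scott. Let $T_n$ and $l_n$ be positive sequences and let $L>0$ be a constant. In their paper $L$ is the Lipschitz constant of $f_0$, but we do not need $f_0$ to be Lipschitz.\footnote{Lipschitz conditions have exponent one throughout, as in their proofs.}

\begin{definition}
For $i\in\{1,2\}$, let $\mathcal H_{n,i}$ be the set of continuous $h\in W^{m,i}(0,1)$ with
\[
\int e^h=1,\qquad \|h\|_\infty\le T_n,\qquad \int|h^{(m)}|^i\le T_n .
\]
The sieve $S_{n,i}$ consists of the densities $e^h$ with $h$ in the closure of $\mathcal H_{n,i}$ for the supremum norm. The sieve $S'_{n,i}$ consists of those $e^h\in S_{n,i}$ for which $h$ is $Le^{-T_n}$-Lipschitz and $e^h\ge l_n$.
\end{definition}

Let $M_{n,i}$ be the set of maximizers of $\ell$ over $S_{n,i}$. Let $M'_{n,i}$ be the set of maximizers of the binned log-likelihood $\ell'(f)=\sum_jx_j\log f(\xi_j)$ over $S'_{n,i}$. Approximation error is measured by
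\[
\rho(f)=\int f_0\,f^{-1/2}\bigl(f_0^{1/2}-f^{1/2}\bigr).
\]
We write $\Prob^*$ for outer probability.

\begin{theorem}\label{thm:main}
Let $(S_n,M_n)$ be either $(S_{n,i},M_{n,i})$, the unbinned case, or $(S'_{n,i},M'_{n,i})$ with $D_n=\Theta(n^{1/s})$ and $s>1$, the binned case. Suppose that there are $f_n^*\in S_n$ with $\rho(f_n^*)=O(1/n)$. Then $M_n\neq\emptyset$ in the binned case, and for all large $n$
\begin{equation}\label{eq:main}
\Prob^*\Bigl(\sup_{\hat f\in M_n}d(\hat f,f_0)\ge3\epsilon_n\Bigr)\le\exp(-n\epsilon_n^2)
\end{equation}
in each of the following situations.
\begin{description}
\item[Part A.] $i=2$, $T_ne^{T_n}=O((\log n)^{4q})$ with $q>1/2$, and $\epsilon_n=(\log n)^qn^{-\alpha/2}$ with $0<\alpha\le2\beta$. In the binned case we also require $\alpha<1/s$.
\item[Part B.] $i=1$, $(T_ne^{T_n})^{1/(2m)}=O(n^r)$ for some $r>0$, and $\epsilon_n=n^{-t}$ with $0<t<\beta$. In the binned case we also require $2t<1/s$.
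\end{description}
\end{theorem}

Part B of the original asks for $t<(1/2-r)/(1+2/m)$, together with $2t<\alpha<1/s$ in the binned case. Since
\[
\frac{1/2-r}{1+2/m}<\frac{m}{2m+4}<\beta,
\]
our range contains theirs. Their condition $l_nn^{1/s}\ge n^\alpha$ is not needed in either part, and the constants in (\ref{eq:main}) are absolute. The original Part A also allows $2\beta<\alpha\le1$, and Proposition \ref{prop:false} refutes it for every such $\alpha$.

\subsection{Discrete estimator}

The next two results are Theorems 5 and 6 of \citet{ps}. In the first we state explicitly the positive lower bound on $f_0$ that their proof assumes.

\begin{theorem}\label{thm:l2}
Let $f_0$ be $L$-Lipschitz and positive on $[0,1]$, let $D_n=\Theta(n^{1/s})$ with $s>2$, and put $\theta_j^0=\log\{nf_0(\xi_j)/D_n\}$. There are $r,c>0$ such that, if $0\le\tau\le rn^{1-3/(2s)}$ and $n$ is large, then with probability at least $1-\exp(-cn^{1-2/s})$ problem (\ref{eq:htf}) has a unique solution $\hat\theta$, and
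\[
\|\hat\theta-\theta^0\|_2^2/D_n<n^{-1/s}.
\]
\end{theorem}

In the second result the support may be any compact interval. Let $\pi_j=\int_{I_j}f_0=\delta_nf_0(\xi_j')$. Let $A_n=\|\Delta^-\|_\infty$ be the largest absolute entry of the pseudoinverse of $\Delta$. The proof also applies with any larger norm, such as the largest absolute row sum.

\begin{theorem}\label{thm:kl}
Let $b\in(0,1/2)$, $s>1$, $r\in(0,s/2)$, $D_n=\Theta(n^{1/s})$ and $\tau=\Theta(n^{1-r/s}A_n)$. Let $\hat\theta$ solve (\ref{eq:htf}) with $p=1$ under the constraints $|\theta_j-\log(n\delta_n)|\le n^b$, and suppose that $\theta^0_j=\log(n\pi_j)$ satisfies them. Then $\hat f(\xi_j')=e^{\hat\theta_j}/(n\delta_n)$ obeys
\[
\sum_{j=1}^{D_n}\delta_nf_0(\xi'_j)\log\frac{f_0(\xi_j')}{\hat f(\xi_j')}\le
O_{\Prob}\Bigl(\frac{A_n}{D_n^r}\,\|\Delta\log f_0(\xi')\|_1+\frac1{n^{1/2-b}}\Bigr).
\]
\end{theorem}

\section{Examples and discussion}\label{sec:examples}

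\subsection{The approximating density}

The original statement draws conclusions about $M'_{n,i}$ from an approximating density in the larger sieve $S_{n,i}$. This may be a misprint, but it has to be changed. Take $f_0(x)\propto e^x$, $L=2$, $l_n=1/2$, and $T_n=\log\log n$ for large $n$. Then eventually $f_0\in S_{n,i}$, and $\rho(f_0)=0$. If $e^h\in S'_{n,i}$, then $h$ vanishes somewhere because $\int e^h=1$, so $\|h\|_\infty\le Le^{-T_n}\to0$. The binned estimator therefore converges to the uniform density, and not to $f_0$.

The obstacle is the factor $e^{-T_n}$ in the definition of $S'_{n,i}$. Our proof does not use it, so Theorem \ref{thm:main} also holds for the larger binned sieve obtained by deleting that factor.

\subsection{The range of exponents in Part A}

The original proof bounds the $\delta$-entropy of a ball in $W^{m,2}$ by a multiple of $\log(1/\delta)$. Its true order is $\delta^{-1/m}$ \citep{birman}. The resulting claim fails even for the uniform density.

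\begin{proposition}\label{prop:false}
Let $f_0=1$, $T_n=L=1$ and $l_n=1/e$, so that $f_0\in S'_{n,2}\subset S_{n,2}$. For every positive sequence $\epsilon_n=o(n^{-\beta})$,
\[
\liminf_{n\to\infty}\ \Prob^*\Bigl(\sup_{\hat f\in M_{n,2}}d(\hat f,f_0)\ge\epsilon_n\Bigr)>0 .
\]
The same holds for $M'_{n,2}$ if $D_n=\Theta(n^{1/s})$ with $1/s>2\beta$.
\end{proposition}

When $\alpha>2\beta$, any multiple of $(\log n)^qn^{-\alpha/2}$ is $o(n^{-\beta})$. Hence the range $\alpha\le2\beta$ in Theorem \ref{thm:main} is exact.

\section{Conclusion}

Apart from its normalizing constant, the log-likelihood is linear in the log-density. An unbiased approximation of the log-density therefore changes it, on average, only to second order. For the sieves behind histogram trend filtering, Taylor's formula supplies such an approximation, and the rates follow by counting piecewise polynomials.

\appendix
\section{Proof of technical results}

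\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

In this subsection $C$ depends only on $k$. Let $\mathcal G_K$ be the set of densities whose logarithm is a polynomial of degree at most $k$ on each piece of a partition of $[0,1)$ into at most $K$ intervals $[a,b)$. No continuity between pieces is required.

\begin{lemma}\label{lem:knot}
Let $f=e^h$ be a density with $h\in W^{m,1}(0,1)$ continuous and $\int|h^{(m)}|\le T$. Let $J$ be a positive integer with $\eta:=2TJ^{-m}\le1$. For any points $y_1,\dots,y_n\in(0,1)$ there is $g\in\mathcal G_{4J}$ with
\[
\|\log g-h\|_\infty\le2\eta,\qquad \ell(f)\le\ell(g)+n\eta^2 .
\]
\end{lemma}

\begin{proof}
Cut $[0,1)$ at the multiples of $1/J$, and also at $J-1$ points that divide $\int|h^{(m)}|$ into equal parts. This gives at most $2J$ cells $[a,b)$, each with $b-a\le1/J$ and $w:=\int_a^b|h^{(m)}|\le T/J$. On such a cell Taylor's formula reads
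\[
h(x)=Q(x)+\int_a^b\frac{(x-u)_+^k}{k!}\,h^{(m)}(u)\,du,
\]
where $Q$ is a polynomial of degree at most $k$ and $(x-u)_+^0=1\{x\ge u\}$. Draw a knot $U$ from the density $|h^{(m)}|/w$ on the cell, and put
\[
H(x)=Q(x)+w\,\sgn\{h^{(m)}(U)\}\,\frac{(x-U)_+^k}{k!}.
\]
If $w=0$, put $H=Q$. Doing this in every cell gives a random piecewise polynomial $H$ with at most $4J$ pieces and with $\E H(x)=h(x)$ for all $x$. On each cell both $H$ and $h$ are within $wJ^{-k}\le\eta/2$ of $Q$, so $\|H-h\|_\infty\le\eta$ for every outcome.

The two sides of
\[
n\int f\,(H-h)\le\sum_{j=1}^n(H-h)(y_j)
\]
have mean zero, so we can fix an outcome for which this inequality holds. Put $Z=\int e^H=\int fe^{H-h}$ and $g=e^H/Z$. Then $|\log Z|\le\eta$, which gives the first claim. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\log Z\le Z-1\le\int f(H-h)+\eta^2$. Therefore
\[
\ell(g)-\ell(f)=\sum_{j=1}^n(H-h)(y_j)-n\log Z\ge-n\eta^2.\qedhere
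\]
\end{proof}

\begin{lemma}\label{lem:round}
For $B\ge1$ there is a finite set $\mathcal U$ of positive functions, each with integral at most $1+1/n$, such that $\log|\mathcal U|\le CK\{B+\log(nK)\}$ and every $g\in\mathcal G_K$ with $\|\log g\|_\infty\le B$ satisfies $g\le u$ for some $u\in\mathcal U$.
\end{lemma}

\begin{proof}
Let $N=\lceil3nKe^B\rceil$. On a given interval, the polynomials of degree at most $k$ bounded by $B$ form a ball in an $m$-dimensional normed space. By comparison of volumes they have a $1/N$-net, for the supremum norm, of size at most $(1+2BN)^m\le(3N^2)^m$. Fix such a net for each interval whose endpoints are multiples of $1/N$.

Given $g$, shrink each of its pieces by rounding the endpoints inward to multiples of $1/N$. On each piece that remains nonempty, let $\log u$ be $1/N$ plus a net element within $1/N$ of $\log g$. On the rest of $[0,1)$, which has length at most $2K/N$, let $\log u=B$. Then $g\le u$ and
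\[
\int u\le e^{2/N}+2Ke^B/N\le1+3Ke^B/N\le1+1/n .
\]
At most $\{1+N^2(3N^2)^m\}^K$ functions $u$ arise in this way.
\end{proof}

\paragraph{Existence.}
In the binned case the logarithms of the members of $S_n$ form a nonempty, closed, bounded, uniformly Lipschitz set. It is compact by the Arzel\`a--Ascoli theorem, so $\ell'$ attains its maximum.

\paragraph{Rates.}
Put $T=\max(T_n,1)$. For both values of $i$, every $h\in\mathcal H_{n,i}$ has $\int|h^{(m)}|\le T$; for $i=2$ this follows from the Cauchy--Schwarz inequality. Take $J=\lceil2Tn^{1-2\beta}\rceil$, so that $\eta=2TJ^{-m}\le n^{-\beta}$. Let $\mathcal U$ be the set from Lemma \ref{lem:round} with $K=4J$ and $B=T+2$. It does not depend on the data, and
\[
\log|\mathcal U|\le CR_n,\qquad R_n:=T(T+\log n)\,n^{1-2\beta}.
\]

Let $f=e^h$ with $h\in\mathcal H_{n,i}$. Lemma \ref{lem:knot} gives $g$, and Lemma \ref{lem:round} gives $u\in\mathcal U$ with $u\ge g$. We have $d(f,g)\le e^\eta-1\le2\eta$ and $d^2(g,u)\le\int(u-g)\le1/n$. Also $\frac12d^2(f,f_0)\le d^2(u,f_0)+d^2(f,u)$ and $\ell(f)\le\ell(u)+n\eta^2$. Hence, whatever the data,
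\begin{equation}\label{eq:reduce}
\ell(f)+\frac n2d^2(f,f_0)\le\max_{u\in\mathcal U}\{\ell(u)+nd^2(u,f_0)\}+9n\eta^2+2 .
\end{equation}
The left side is continuous in $h$ for the supremum norm, so (\ref{eq:reduce}) holds for all $f\in S_{n,i}$.

For $u\in\mathcal U$ we have $2\int\sqrt{uf_0}=\int u+1-d^2(u,f_0)$. By independence,
\begin{align*}
\E\,e^{\{\ell(u)-\ell(f_0)\}/2}&=\Bigl(\int\sqrt{uf_0}\Bigr)^n\le e^{\{1-nd^2(u,f_0)\}/2},\\
\E\,e^{\{\ell(f_0)-\ell(f_n^*)\}/2}&=\{1+\rho(f_n^*)\}^n\le e^{n\rho(f_n^*)}.
\end{align*}
Let $z>0$. Markov's inequality and a union bound show that, with probability at least $1-2e^{-z}$,
\begin{align*}
\max_{u\in\mathcal U}\{\ell(u)+nd^2(u,f_0)\}&\le\ell(f_0)+1+2\log|\mathcal U|+2z,\\
\ell(f_0)&\le\ell(f_n^*)+2n\rho(f_n^*)+2z .
\end{align*}
Since $n\eta^2\le R_n$, on this event (\ref{eq:reduce}) gives
\begin{equation}\label{eq:oracle}
\frac n2d^2(f,f_0)\le\{\ell(f_n^*)-\ell(f)\}+2n\rho(f_n^*)+CR_n+4z\qquad\text{for all }f\in S_{n,i}.
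\end{equation}

Now take $f\in M_n$. Each of the first three terms on the right of (\ref{eq:oracle}) is at most a deterministic $o(n\epsilon_n^2)$.
\begin{itemize}
\item In the unbinned case $\ell(f_n^*)-\ell(f)\le0$. In the binned case the Lipschitz condition gives $|\ell-\ell'|\le nL/(2D_n)$ on $S_n$. Thus $\ell(f_n^*)-\ell(f)\le nL/D_n$, which is $o(n\epsilon_n^2)$ because $\alpha<1/s$ in Part A and $2t<1/s$ in Part B.
\item We have $n\rho(f_n^*)=O(1)$, while $n\epsilon_n^2\to\infty$.
\item In Part A, $T=O(\log\log n)$, so $R_n=O(n^{1-2\beta}\log n\log\log n)$. This is $o(n\epsilon_n^2)$ because $\alpha\le2\beta$ and $2q>1$. In Part B, $T=O(\log n)$, so $R_n=O(n^{1-2\beta}\log^2n)$. This is $o(n\epsilon_n^2)$ because $t<\beta$.
\end{itemize}
With $z=n\epsilon_n^2+\log2$ we conclude that $\sup_{f\in M_n}d^2(f,f_0)\le\{8+o(1)\}\epsilon_n^2$ on an event of probability at least $1-e^{-n\epsilon_n^2}$. This proves (\ref{eq:main}). \qed

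\subsection{Proof of Theorem \ref{thm:l2}}

Write $D=D_n$, $\kappa=\min f_0$ and $\lambda=e^{\theta^0}$. Let $\zeta$ be the subgradient of $\|\Delta\theta\|_p^p$ at $\theta^0$ given by $\Delta^T\sgn(\Delta\theta^0)$ if $p=1$ and by $2\Delta^T\Delta\theta^0$ if $p=2$. The absolute row and column sums of $\Delta$ are at most $2^m$, and $\Delta\theta^0=\Delta\log f_0(\xi)$, so $\|\zeta\|_\infty\le C$.

Choose $a\in(0,1]$ with $D\ge a^2n^{1/s}$, and put $t=\kappa anD^{-3/2}/6$. If $r$ is small and $n$ is large, then $\tau\|\zeta\|_\infty\le t$ and $\|\E x-\lambda\|_\infty\le nL/D^2\le t$. Each $x_j$ is binomial with mean at most $(1+L)n/D$, so Bernstein's inequality gives
\[
\Prob(\|x-\E x\|_\infty\ge t)\le2De^{-cn/D^2}\le\exp(-c'n^{1-2/s})
\]
for large $n$. Outside this event every $x_j$ is positive. The objective is then coercive and strictly convex, and has a unique minimizer $\hat\theta=\theta^0+v$.

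The vector $x-e^{\hat\theta}$ is a subgradient of $\tau\|\Delta\theta\|_p^p$ at $\hat\theta$. Subgradients of a convex function are monotone, so $\langle x-e^{\hat\theta}-\tau\zeta,v\rangle\ge0$. Using $y(e^y-1)\ge y^2/(1+|y|)$ for real $y$, we get
\[
\frac{\kappa n}{D}\,\frac{\|v\|_2^2}{1+\|v\|_2}\le\sum_j\lambda_jv_j(e^{v_j}-1)\le\langle x-\lambda-\tau\zeta,v\rangle .
\]
Since $\|x-\lambda-\tau\zeta\|_2<3t\sqrt D$, it follows that $\|v\|_2/(1+\|v\|_2)<a/2\le a/(1+a)$. Thus $\|v\|_2^2<a^2\le Dn^{-1/s}$. \qed

\subsection{Proof of Theorem \ref{thm:kl}}

Write $D=D_n$, $v=\hat\theta-\theta^0$ and $w=x/n-\pi$. The quantity to be bounded is $-\langle\pi,v\rangle$. For large $n$ we have $\sum_je^{\hat\theta_j}\ge n$. Otherwise no upper constraint would be active, because $\delta_ne^{n^b}\ge1$, and adding a small positive constant to $\hat\theta$ would lower the objective. Comparing the objective at $\hat\theta$ and $\theta^0$ therefore gives
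\begin{equation}\label{eq:basic}
-\langle\pi,v\rangle\le\langle w,v\rangle+\frac\tau n\bigl(\|\Delta\theta^0\|_1-\|\Delta\hat\theta\|_1\bigr).
\end{equation}

Let $\Pi=I-\Delta^-\Delta$ be the orthogonal projection onto the null space of $\Delta$. Each coordinate of $(\Delta^-)^Tw$ is a centered average of $n$ independent variables bounded by $A_n$. By Hoeffding's inequality, $\|(\Delta^-)^Tw\|_\infty\le\tau/n$ except with probability $2D\exp(-cn^{1-2r/s})\to0$. Substitute $v=\Delta^-\Delta v+\Pi v$ on the right of (\ref{eq:basic}) and use $\|v\|_\infty\le2n^b$. On that event,
\[
-\langle\pi,v\rangle\le\frac{2\tau}n\|\Delta\theta^0\|_1+2n^b\sqrt D\,\|\Pi w\|_2 .
\]
The first term has the required order.

The null space of $\Delta$ consists of the vectors $(Q(j/D))_j$ with $\deg Q\le k$. On this finite-dimensional space of polynomials the quadratic form $D^{-1}\sum_jQ(j/D)^2$ converges to the positive definite form $\int_0^1Q^2$. Hence, for large $D$, every null vector $u$ has $\|u\|_\infty^2\le C\|u\|_2^2/D$. Taking $u$ to be the $j$th column of $\Pi$ gives $\Pi_{jj}\le C/D$. So $\E\|\Pi w\|_2^2\le n^{-1}\sum_j\pi_j\Pi_{jj}\le C/(nD)$, and the second term is $O_{\Prob}(n^{b-1/2})$. \qed

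\subsection{Proof of Proposition \ref{prop:false}}

We use the interpolation inequality \citep[Theorem 5.2]{af}
\begin{equation}\label{eq:interp}
\|h'\|_2\le C\|h\|_2^{1-1/m}\bigl(\|h\|_2+\|h^{(m)}\|_2\bigr)^{1/m},\qquad h\in W^{m,2}(0,1).
\end{equation}
It shows that $\mathcal H_{n,2}$ is uniformly equicontinuous, so $M_{n,2}$, like $M'_{n,2}$, is nonempty. Put $J=\lceil n^{1-2\beta}\rceil$, so that $nJ^{-2m}\le J\le CnJ^{-2m}$. We show that densities near $f_0$ have log-likelihood at most $o_{\Prob}(J)$, whereas the estimator attains order $J$ with probability bounded away from zero.

\paragraph{Densities near $f_0$.}
Let $h\in\mathcal H_{n,2}$ with $d(e^h,1)<\epsilon_n$, and put $\omega=\epsilon_n^{1/m}$. Since $|h|\le1$, we have $\|h\|_2\le C\epsilon_n$, and then $\omega\|h'\|_2\le C\epsilon_n$ by (\ref{eq:interp}). Expand $h=a_0+\sum_{j\ge1}a_j\phi_j$ with $\phi_j(x)=\sqrt2\cos(\pi jx)$. Then $\sum j^2a_j^2\le\|h'\|_2^2$, so the series converges uniformly, and $a_0\le0$ by Jensen's inequality. The variables $Z_j=\sum_{l=1}^n\phi_j(y_l)$ have $\E Z_j^2=n$. By the Cauchy--Schwarz inequality,
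\[
\ell(e^h)\le\sum_{j\ge1}a_jZ_j\le C\epsilon_n\Bigl(\sum_{j\ge1}\frac{Z_j^2}{1+\omega^2j^2}\Bigr)^{1/2}
=O_{\Prob}\bigl(\sqrt n\,\epsilon_n^{1-1/(2m)}\bigr)=o_{\Prob}(J).
\]
The bound does not depend on $h$. By continuity it holds for all $f\in S_{n,2}$ with $d(f,1)<\epsilon_n$.

\paragraph{A density with larger likelihood.}
Fix a smooth $\psi\ne0$ with compact support in $(0,1)$, with $\int\psi=0$, and with $|\psi|,|\psi'|,\dots,|\psi^{(m)}|\le1$. For $0\le j<J$ put $W_j=\sum_{l=1}^n\psi(Jy_l-j)$. Then $\E W_j^2=(n/J)\int\psi^2$ and $\E W_j^4\le4(n/J)^2$, so H\"older's inequality gives $\E|W_j|\ge c\sqrt{n/J}$. Thus $V=J^{-m}\sum_j|W_j|$ satisfies $\E V^2\le J^2$ and $\E V\ge4\gamma J$ for a constant $\gamma\in(0,1/4]$. By the Paley--Zygmund inequality, $V\ge2\gamma J$ with probability at least $4\gamma^2$.

Let
\[
v(x)=\gamma J^{-m}\sum_{j=0}^{J-1}\sgn(W_j)\,\psi(Jx-j),\qquad g=e^v\Big/\!\int e^v .
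\]
The summands have disjoint supports, so $|v|,|v'|,|v^{(m)}|\le1/4$ and $g\in S'_{n,2}$. Since $\int v=0$, we have $\log\int e^v\le\gamma^2J^{-2m}$. On the event $V\ge2\gamma J$ it follows that $\ell(g)\ge\gamma V-\gamma^2J\ge\gamma^2J$.

On that event every $\hat f\in M_{n,2}$ has $\ell(\hat f)\ge\gamma^2J$. Every $\hat f\in M'_{n,2}$ has $\ell(\hat f)\ge\gamma^2J-n/D_n$, and $n/D_n=o(J)$ when $1/s>2\beta$. In both cases $d(\hat f,1)\ge\epsilon_n$ on an event of probability at least $4\gamma^2-o(1)$. \qed

\end{document}
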